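\documentclass[11pt]{article}
\usepackage[centering,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{metatheorem}{Informal statement}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\mathbf{S}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Vect}{\mathrm{Vect}}
\newcommand{\Diff}{\mathrm{Diff}_0}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ept}{end}

\title{Similarity Matching Networks under Periodic Inputs:\\ Entrainment and Universality Across a Sharp Speed Limit}
\author{Claude}
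\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The similarity matching network learns a principal subspace through coupled neural, lateral, and feedforward dynamics, the first two of which are contracting. Contracting systems entrain to periodic inputs, and we ask whether the network does too. For weakly anisotropic data whose principal subspace moves periodically, we find a sharp limit on the speed of this motion, equal to half the spectral gap in natural units. Below the limit, the dynamics of the learned subspace are contracting within $45^\circ$ of the principal subspace, and the network entrains. Above the limit, by any margin, the network is dynamically universal: by rigidly rotating one fixed covariance matrix, its period map can be made $C^r$-close to any diffeomorphism of the Grassmannian isotopic to the identity. In particular, a single linear neuron with three inputs can have a hyperbolic strange attractor. These results hold in all dimensions and for all time constants, except for one value of the neural time constant, and they survive complete time-scale separation. When rapid switching is allowed, universality extends to covariances with an arbitrary spectral gap and to the online learning algorithm with arbitrarily small step size.
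\end{abstract}

\section{Introduction}

Neural circuits that compress their inputs operate in environments whose statistics change, often cyclically. Similarity matching gives a normative account of such compression: it leads from a low-rank approximation problem to a network with Hebbian feedforward and anti-Hebbian lateral synapses~\cite{PHC,PSC}. Centorrino, Bullo, and Russo~\cite{CBR} formulated this network in continuous time over three time scales and analyzed one level at a time. They showed that the neural and lateral dynamics are strongly contracting and, under two conjectures, that the feedforward dynamics almost surely find the principal subspace. Lipshutz and Lipshutz~\cite{LL} proved almost global convergence for instantaneous neurons and equal synaptic time constants. Both analyses keep the input covariance constant. Tracking of a changing covariance was examined numerically in~\cite{PHC}.

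One of the main consequences of contractivity is \emph{entrainment}: under a periodic input, trajectories approach a unique response with the same period~\cite{LS,RBS}. The analysis in~\cite{CBR} therefore suggests a question that, to our knowledge, has not been posed. \emph{Does the subspace learned by the similarity matching network entrain to periodic inputs? If not, what can it do instead?} We answer as follows.
\begin{enumerate}
\item For weakly anisotropic inputs and arbitrary time constants, we reduce the network to an equation on the Grassmannian. Its leading term is Oja's subspace flow~\cite{Oja}, and we compute the first correction (Lemma~\ref{lem:reduction}).
\item If the normalized speed of the principal subspace is below $1/2$, we prove contraction and entrainment, with an explicit rate and tracking error that do not depend on the period (Theorem~\ref{thm:entrain}).
\item If any speed above $1/2$ is allowed, we prove that the period maps approximate every diffeomorphism of the Grassmannian isotopic to the identity (Theorem~\ref{thm:universal}). The network and the spectrum of the covariance stay fixed in time; only the principal axes move.
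\item We extend universality to large spectral gaps and to the online algorithm of~\cite{PSC} (Theorem~\ref{thm:online}).
\end{enumerate}

Several earlier works are close to ours. In the plane, the value $1/2$ is the locking range of Adler's equation~\cite{Adler}, and tracking by the time-varying Oja flow is studied in~\cite{Ohki}. Sontag~\cite{Sontag} constructed systems that converge for all constant inputs but are chaotic for periodic ones, and Andrade, Frongillo, and Piliouras~\cite{AFP} showed that learning in suitably designed games can be arbitrarily complex. In those works the system is built around the target dynamics, whereas here it is given. Controllability on diffeomorphism groups was developed by Agrachev and Caponigro~\cite{AC} and by Agrachev and Sarychev~\cite{AS}, for systems that are linear in unconstrained controls. Our system has a drift that cannot be switched off and a control bound that may be arbitrarily close to critical. The proof uses the Lie saturate technique of Jurdjevic and Kupka, see~\cite{Jurdjevic}. Its last step is a global counterpart of the maximality of the projective algebra among polynomial vector fields~\cite{LO}, and borrows from~\cite{KK} the idea of finding a module inside an invariant Lie algebra.

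Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:sm} recalls the network. Section~\ref{sec:inputs} introduces the inputs and explains the mechanism in the plane. The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:conclusion}. All proofs are in the appendices.

\section{Mathematical Preliminaries}
\label{sec:prelim}

Throughout, $1\le m<n$. We write $\Sym^n$ for the symmetric $n\times n$ matrices, $\mathcal O_m$ for the orthogonal group, and $\|\cdot\|$ for the spectral norm. Eigenvalues are listed in decreasing order.

\subsection{Subspaces and Projective Maps}

Let $\St=\{F\in\R^{m\times n}: FF^\top=I_m\}$. The Grassmannian $\Gr$ is the set of $m$-dimensional spaces of row vectors in $\R^n$. We identify the row space of $F\in\St$ with the projector $P=F^\top F$, we set $Q=I_n-P$, and we identify a tangent vector $\dot P$ with $P\dot PQ$. The largest principal angle between two subspaces is $\angle(P,P')$.

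An invertible matrix $g$ acts on subspaces by right multiplication. We call this the \emph{projective map} $\phi_g$. For $A\in\R^{n\times n}$, define the vector fields
\[
\xi_A(P)=PAQ,\qquad \zeta_A(P)=PAPAQ .
\]
The flow of $\xi_A$ is $\phi_{\exp(\tau A)}$. We write $g^*v$ for the pull-back of a vector field $v$ by $\phi_g$, so that $(gh)^*=g^*h^*$. For $R\in\SO_n$ we have $R^*\xi_A=\xi_{RAR^\top}$ and $R^*\zeta_A=\zeta_{RAR^\top}$. We will use the following classical property.

\begin{lem}[Attraction under projective maps]
\label{lem:proj}
If $\phi_{g_j}(P)\to P_\infty$ for all $P$ in a nonempty open set, then along a subsequence $\phi_{g_j}(P)\to P_\infty$ for almost every $P\in\Gr$.
\end{lem}

\subsection{Flows and Invariant Manifolds}

Let $\Vect$ be the space of smooth vector fields on $\Gr$, and let $\Diff$ be the group of smooth diffeomorphisms of $\Gr$ isotopic to the identity. Both carry the $C^\infty$ topology. The time-$s$ flow of $v$ is $\exp(sv)$. We use three standard facts.
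\begin{enumerate}[label=(F\arabic*)]
\item \label{F1} A composition of $\lfloor s/\delta\rfloor$ maps, each equal to $\exp(\delta v)+O(\delta^2)$ uniformly in $C^r$, tends to $\exp(sv)$ in $C^r$ as $\delta\to0$. Moreover, every element of $\Diff$ is a $C^\infty$ limit of finite compositions of flows. Both statements express the convergence of one-step methods, applied to an equation together with its variational equations.
\item \label{F2} In a Lie group, the subgroup generated by a family of one-parameter subgroups is the connected Lie subgroup whose Lie algebra is generated by their generators~\cite{Jurdjevic}.
\item \label{F3} A compact, attracting, $r$-normally hyperbolic invariant $C^r$ manifold of a diffeomorphism persists under $C^r$-small perturbations. The perturbed manifold is locally unique, attracting, and $C^r$-close to the original one~\cite[Theorem~4.1]{HPS}.
\end{enumerate}

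\section{Similarity Matching}
\label{sec:sm}

Given $X\in\R^{n\times T}$, similarity matching seeks $Y\in\R^{m\times T}$ minimizing $\|X^\top X-Y^\top Y\|_{\rm F}^2$. The minimizers are the projections of the data onto the principal subspace of $C_X=XX^\top/T$, up to an orthogonal transformation of the outputs. The network of~\cite{CBR}, with lateral weights $M\succ0$ and feedforward weights $W$, is
\[
\eps_1\eps_2\dot Y=\tfrac4T(WX-MY),\qquad
\eps_2\dot M=-2M+\tfrac2TYY^\top,\qquad
\dot W=-4W+\tfrac4TYX^\top .
\]
Fix a reference variance $\lambda>0$. Divide $X$ and $Y$ by $\sqrt{\lambda T}$, divide $M$ and $W$ by $\lambda$, and take $4t$ as the new time. This gives
\begin{equation}
\label{eq:net}
\alpha\dot Y=WX-MY,\qquad \beta\dot M=YY^\top-M,\qquad \dot W=YX^\top-W,
\end{equation}
with $\alpha=T\eps_1\eps_2/\lambda$, $\beta=2\eps_2$, and covariance $C=XX^\top$. We treat together the three systems that appear in~\cite{CBR}:
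\begin{itemize}
\item the full network, $\alpha>0$ and $\beta>0$, with no smallness assumption;
\item the synaptic dynamics, $\alpha=0<\beta$, in which $Y=M^{-1}WX$;
\item the feedforward gradient flow, $\alpha=\beta=0$, in which also $M=(WCW^\top)^{1/3}$.
\end{itemize}
Each commutes with the action $(Y,M,W)\mapsto(UY,UMU^\top,UW)$ of $U\in\mathcal O_m$.

\section{The Similarity Matching Network with Rotating Inputs}
\label{sec:inputs}

Fix a white dataset $X_0$, that is, $X_0X_0^\top=I_n$. We stretch it slightly along moving axes:
\begin{equation}
\label{eq:input}
X(t)=\Bigl(I_n+\frac\delta2B(\tau)\Bigr)X_0,\qquad \tau=\frac{\delta t}{1+\alpha}.
\end{equation}
Thus $C=I_n+\delta B+\delta^2B^2/4$, and for small $\delta>0$ the matrices $C$ and $B$ have the same principal subspace. Learning takes place on the slow time $\tau$, and a prime denotes $d/d\tau$.

\begin{definition}[Schedules]
A \emph{schedule} is a continuous periodic map $B\colon\R\to\Sym^n$ with $\lambda_m(B)-\lambda_{m+1}(B)\ge1$. Let $\Pi(\tau)\in\Gr$ be the principal subspace of $B(\tau)$. The \emph{speed} of the schedule is the Lipschitz constant of $\Pi$ in the spectral norm.
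\end{definition}

We also fix an arbitrary traceless $D=\diag(d_1,\dots,d_n)$ with $d_1\ge\dots\ge d_n$ and $d_m-d_{m+1}=1$. A schedule is \emph{rigid} if $B(\tau)=R(\tau)DR(\tau)^\top$ with $R(\tau)\in\SO_n$. In that case the spectrum of $C$ does not change over time.

For $\delta=0$, the network has the manifold of equilibria $\mathcal E=\{(Y,M,W)=(FX_0,I_m,F):F\in\St\}$. Near $\mathcal E$ we define $F\in\St$ by the polar decomposition
\begin{equation}
\label{eq:V}
V:=\frac{W+\alpha YX_0^\top}{1+\alpha}=HF,\qquad H\succ0,
\end{equation}
and we call $P=F^\top F$ the \emph{learned subspace}. It is the row space of $W$ when $\alpha=0$. In general it is within $O(\delta)$ of that row space on the invariant manifolds of Lemma~\ref{lem:reduction}.

\begin{definition}[Period map]
Suppose that the evolution of the state over one period has an attracting invariant manifold that is an $\mathcal O_m$-invariant graph over $F\in\St$. The map that it induces on $\Gr=\St/\mathcal O_m$ is the \emph{period map}.
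\end{definition}

\subsection{Building Intuition Through the Planar Case}

Let $m=1$, $n=2$, and $D=\diag(\frac12,-\frac12)$, and let the principal axis turn with angular velocity $\omega(\tau)$, where $|\omega|\le\varrho$. By Lemma~\ref{lem:reduction} below, the angle $\theta$ from this axis to the learned line obeys
\[
\theta'=-\omega(\tau)-\frac12\sin2\theta+\frac{(1-\alpha)\,\delta}{8(1+\alpha)^2}\sin4\theta+O(\delta^2).
\]
If $\varrho<1/2$, the interval $|\theta|\le\pi/4$ traps trajectories, and the learned line follows the data.

If $\varrho>1/2$, the data can outrun the network. The first two terms then produce any prescribed projective map of determinant one. In particular, there are many input cycles over which their net effect is exactly the identity. Over such a cycle only the small third term leaves a trace, and repeating the cycle about $1/\delta$ times makes this trace of order one. Finally, the vector fields $1$, $\sin2\theta$, and $\sin4\theta$ generate a dense Lie algebra of $\pi$-periodic vector fields, as in~\cite[Section~6.2]{AS}. In higher dimensions, the work lies in isolating the small term under the speed constraint and in showing that it generates everything.

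\section{Main Results}
\label{sec:main}

We begin with a summary and then give the precise statements. Their proofs are in Appendix~\ref{app:proofs}.

\begin{metatheorem}
For weakly anisotropic periodic inputs, the network has an attracting invariant manifold on which the learned subspace evolves by a closed equation. On this manifold:
\begin{enumerate}
\item below speed $1/2$, the learned subspace entrains to the input;
\item above speed $1/2$, rigid schedules can make it follow essentially any prescribed dynamics.
\end{enumerate}
\end{metatheorem}

In the units of~\cite{CBR}, and to leading order in $\delta$, the limit $1/2$ corresponds to the angular speed
\[
\frac{2\,\bigl(\lambda_m(C_X)-\lambda_{m+1}(C_X)\bigr)}{\lambda_m(C_X)+T\eps_1\eps_2}.
\]
All constants below may depend on $m$, $n$, $T$, $\alpha$, and $\beta$.

\subsection{Slow Time Scale -- The Learned Subspace}

Set $\kappa=(1-\alpha)/(1+\alpha)$ and
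\begin{equation}
\label{eq:chi}
\chi_B=\frac{\kappa^2}{4}\,\xi_{B^2}-\frac{\kappa}{1+\alpha}\,\zeta_B .
\end{equation}

\begin{lem}[Reduction to the Grassmannian]
\label{lem:reduction}
Fix an integer $r\ge1$ and $b>0$. There is a neighborhood $\mathcal N$ of $\mathcal E$ such that, for all small $\delta$ and all schedules with $\|B\|\le b$, the following hold.
\begin{enumerate}
\item System~\eqref{eq:net}--\eqref{eq:input} has an invariant family of $\mathcal O_m$-invariant $C^r$ graphs over $\St$, with the period of the input. This family is $O(\delta)$-close to $\mathcal E$ and exponentially attracts every trajectory that starts in $\mathcal N$.
\item On these graphs, $P'=\xi_{B(\tau)}(P)+O(\delta)$.
\item If $B$ is also piecewise smooth with $\|B'\|\le b$, then $P'=\xi_{B(\tau)}(P)+\delta\chi_{B(\tau)}(P)+O(\delta^2)$.
\item If $\alpha=\beta=0$, every trajectory with $W(0)$ of full rank keeps full rank and enters $\mathcal N$.
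\end{enumerate}
All remainders are bounded in $C^r$, uniformly in time and in the schedule.
\end{lem}

\subsection{Below the Speed Limit -- Entrainment}

A subspace with $\angle(P,\Pi)<\pi/2$ is the graph of a linear map $Z$ from $\Pi$ to $\Pi^\perp$, and $\|Z\|=\tan\angle(P,\Pi)$. We measure the distance between two such subspaces by $\|Z_1-Z_2\|$.

\begin{thm}[Entrainment]
\label{thm:entrain}
Fix $\varrho<1/2$, $b>0$, and $\eta>0$. There is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0)$ and every schedule with $\|B\|\le b$ and speed at most $\varrho$:
\begin{enumerate}
\item the region $\angle(P,\Pi(\tau))\le\pi/4$ is forward invariant for the reduced dynamics, which are strongly contracting there with rate $1-2\varrho-O(\delta)$;
\item this region contains a unique periodic solution $P^\star$, which has the period of the input and satisfies
\[
\angle(P^\star,\Pi)\le\tfrac12\arcsin(2\varrho)+O(\delta);
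\]
\item if the network starts on $\mathcal E$ with $F$ uniformly distributed, then, with probability at least $1-\eta$, we have $P-P^\star\to0$, and $Y^\top Y$ approaches a function with the period of the input.
\end{enumerate}
\end{thm}

Note that $\delta_0$ does not depend on the period. Long and intricate schedules, such as those used next, therefore cannot defeat the bound $1/2$.

\subsection{Above the Speed Limit -- Universality}

\begin{thm}[Universality]
\label{thm:universal}
Let $\varrho>1/2$ and $\alpha\ne1$. Fix $\Theta\in\Diff$, an integer $r\ge1$, and $\eta>0$. For every sufficiently small $\delta>0$, there is a rigid schedule of speed at most $\varrho$ whose period map is within $\eta$ of $\Theta$ in $C^r$.
\end{thm}

The class of targets cannot be enlarged to other diffeomorphisms: a period map comes from a time-dependent vector field on $\Gr$, so it is isotopic to the identity. Since derivatives are also approximated, structurally stable behaviors of $\Theta$ occur in the network for all time.

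\begin{cor}[Subharmonics and chaos]
\label{cor:chaos}
Let $\varrho>1/2$ and $\alpha\ne1$. Each of the following occurs, for all small $\delta$, for the period map of some rigid schedule of speed at most $\varrho$:
\begin{enumerate}
\item at least $N$ attracting periodic orbits of least period $k$, for any prescribed $N$ and $k$;
\item if $n\ge3$, a uniformly hyperbolic attractor with positive topological entropy.
\end{enumerate}
\end{cor}

\begin{rem}[The role of the synaptic variables]
Oja's flow is $\dot F=FC-(FCF^\top)F$. The gradient flow of the original similarity matching cost, with $Y=\bar YX_0$, is $\dot{\bar Y}=\bar YC-(\bar Y\bar Y^\top)\bar Y$, up to a time scaling. In both cases the row space evolves by $\phi_{g(t)}$ with $\dot g=gC(t)$, so the map over one period is projective for every input. By Lemma~\ref{lem:proj}, such a map has at most one attracting periodic point, which is then fixed. Universality is therefore created by the Hebbian/anti-Hebbian implementation of the cost. It persists when $\alpha=\beta=0$, although the dynamics are then a gradient flow at every instant.
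\end{rem}

\subsection{Large Spectral Gaps and Online Learning}

On receiving a sample $x$, the online algorithm of~\cite{PSC} with step size $\gamma$ computes
\begin{equation}
\label{eq:online}
y=M^{-1}Wx,\qquad W\leftarrow W+\gamma(yx^\top-W),\qquad M\leftarrow M+\frac\gamma\beta(yy^\top-M).
\end{equation}
When a finite list of samples is presented cyclically, one pass through the list is a period.

\begin{thm}[Universality under switching]
\label{thm:online}
Let $\beta>0$, and fix $\Theta$, $r$, and $\eta$ as in Theorem~\ref{thm:universal}.
\begin{enumerate}
\item Let $\alpha\ne1$, and let $S\succ0$ be any non-scalar matrix with $\tr S=n$. There is a periodic, piecewise constant $R(t)\in\SO_n$ such that~\eqref{eq:net}, with $X(t)=R(t)SR(t)^\top X_0$, has a period map within $\eta$ of $\Theta$ in $C^r$.
\item Let $x_1,\dots,x_T\in\R^n$ be such that the convex hull of the matrices $x_kx_k^\top$ has a multiple of $I_n$ in its interior in $\Sym^n$. For every sufficiently small $\gamma$, there is a list of these samples, with repetitions, for which~\eqref{eq:online} has a period map within $\eta$ of $\Theta$ in $C^r$.
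\end{enumerate}
\end{thm}

The condition $\tr S=n$ only fixes the unit $\lambda$, so the relative gap in item~1 can be arbitrarily large. The condition in item~2 holds almost surely, for $T$ large enough, for independent samples from any nondegenerate Gaussian distribution. Indeed, it is an open condition, it is satisfied by some finite set, and it is preserved when samples are added. Both constructions switch rapidly, so that the input is nearly white on average over short windows.

\section{Conclusion}
\label{sec:conclusion}

We asked whether the similarity matching network inherits the entrainment property of its contracting levels. For weakly anisotropic data, the answer changes at one explicit speed of the principal subspace. Below it, the learned subspace contracts onto a periodic response. Above it, the input can impose any dynamics isotopic to the identity, to any accuracy, and neither time-scale separation nor a small step size prevents this. A convergence theory for online similarity matching must therefore restrict the temporal structure of the data.

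The threshold is sharp in the limit $\delta\to0$; we do not determine its value at finite anisotropy. We also leave out the borderline speed $\varrho=1/2$ and, in the universality statements, the value $\alpha=1$, at which~\eqref{eq:chi} vanishes. For $\beta>0$, attraction is proved only near the invariant manifold. Finally, our universal schedules have periods $O(\delta^{-2})$ in the time $t$, with a constant depending on the target and the accuracy. It would be interesting to find the simplest input that produces chaos.

\appendix
\section{Instrumental Results}

\subsection{Proof of Lemma~\ref{lem:proj}}
\begin{proof}
Along a subsequence, the normalized exterior powers $\bigwedge^mg_j/\|\bigwedge^mg_j\|$ converge to some $\Gamma\ne0$. This limit sends the Pl\"ucker vector of each subspace in the open set into the Pl\"ucker line of $P_\infty$. By analyticity, these vectors span $\bigwedge^m\R^n$, so the range of $\Gamma$ is that line. Hence $\phi_{g_j}(P)\to P_\infty$ whenever $\Gamma$ does not annihilate the Pl\"ucker vector of $P$. The exceptions form a proper algebraic subset of $\Gr$.
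\end{proof}

\subsection{Steering the Leading-Order Dynamics}

Fix $\varrho>1/2$. Call a skew-symmetric matrix $\Omega$ \emph{admissible} if its upper right $m\times(n-m)$ block has norm at most $\varrho$. A \emph{word} $w$ is a finite list of pairs $(\Omega_j,\tau_j)$, with $\Omega_j$ admissible and $\tau_j>0$. Its endpoint is the ordered product
\[
\Ept(w)=\bigl(g(w),R(w)\bigr)=\prod_j\bigl(\e^{\tau_j(D+\Omega_j)},\e^{\tau_j\Omega_j}\bigr)\in\SL_n\times\SO_n .
\]
For a permutation $\sigma$, let $D^\sigma=\diag(d_{\sigma(1)},\dots,d_{\sigma(n)})$. These matrices span the traceless diagonal matrices, and their sum is zero.

\begin{lem}[Exact steering]
\label{lem:steer}
Every element of $\SL_n\times\SO_n$ is the endpoint of a word. The matrices $\Omega_j$ can be taken from one finite set.
\end{lem}

\begin{proof}
The endpoints form a semigroup $\mathcal S$. For $i<n$, let $J_i=e_ie_{i+1}^\top-e_{i+1}e_i^\top$ and $\Delta_i=d_i-d_{i+1}$. Let $D_i$ be $D$ with $d_i$ and $d_{i+1}$ replaced by their mean. The matrix $\omega J_i$ is admissible for every $\omega$ if $i\ne m$, and for $|\omega|\le\varrho$ if $i=m$. Since $\varrho>\Delta_m/2$, for each $i$ there is an interval of admissible values $\omega>\Delta_i/2$.

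For such $\omega$, the matrix $E_\omega=D-D_i+\omega J_i$ acts only in the plane $(e_i,e_{i+1})$. It commutes with $D_i$, and its eigenvalues in that plane are $\pm\mathrm i\,(\omega^2-\Delta_i^2/4)^{1/2}$. Choose two values $\omega_1\ne\omega_2$ for which $(\omega^2-\Delta_i^2/4)^{1/2}/\omega$ is rational. The two one-parameter groups $(\e^{\tau E_\omega},\e^{\tau\omega J_i})$ are then periodic, so their positive-time products form a group. By~\ref{F2}, its Lie algebra contains the difference of the generators, $(\omega_1-\omega_2)(J_i,J_i)$. Consequently, for every rotation $R$ of this plane there is $\ell\ge0$ with
\begin{equation}
\label{eq:plane}
(R\,\e^{\ell D_i},R)\in\mathcal S .
\end{equation}

Write $D^\sigma=R_\sigma DR_\sigma^\top$, where $R_\sigma$ is a product of quarter turns in such planes. Multiplying the corresponding elements~\eqref{eq:plane}, we find positive diagonal matrices $a$ and $a'$ such that $(R_\sigma a,R_\sigma)$ and $(a'R_\sigma^\top,R_\sigma^\top)$ lie in $\mathcal S$. Inserting $(\e^{\tau D},I_n)$ between them gives
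\[
(a_\sigma\e^{\tau D^\sigma},I_n)\in\mathcal S\quad\text{for all }\tau\ge0,
\]
where $a_\sigma$ is a fixed positive diagonal matrix of determinant one. The nonnegative combinations of the $D^\sigma$ are all the traceless diagonal matrices. Taking products over $\sigma$, we obtain $(a,I_n)\in\mathcal S$ for every positive diagonal $a\in\SL_n$.

We can now cancel $\e^{\ell D_i}$ in~\eqref{eq:plane}. The plane rotations generate $\SO_n$, so $(R,R)\in\mathcal S$ for all $R\in\SO_n$, and hence $(RaR^\top,I_n)\in\mathcal S$. The positive definite matrices of determinant one are closed under inversion and generate $\SL_n$. Thus $\mathcal S$ contains $\SL_n\times\{I_n\}$ and all pairs $(R,R)$, which proves the claim. Only $0$ and two multiples of each $J_i$ were used.
\end{proof}

\subsection{Generating All Vector Fields}

\begin{lem}[Generation]
\label{lem:generate}
Let $\g$ be a closed Lie subalgebra of $\Vect$ that is invariant under $g^*$ for all $g\in\SL_n$. If $\g$ contains every $\xi_A$ and the field $\sum_\sigma\zeta_{D^\sigma}$, then $\g=\Vect$.
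\end{lem}

\begin{proof}
For a unit vector $a$, put $h_a(P)=a^\top Pa$ and $\xi_a=\xi_{aa^\top}$. For the metric given by the Frobenius norm of $P\dot PQ$, we have
\begin{equation}
\label{eq:dh}
\nabla h_a=2\xi_a,\qquad \xi_{a'}h_a=2(a^\top Pa')(a^\top Qa').
\end{equation}

\emph{Step 1: $\e^{sh_a}\xi_a\in\g$ for all $s\in\R$.} Summing over permutations gives
\[
\sum_\sigma D^\sigma PD^\sigma=c_1\sum_ih_{e_i}e_ie_i^\top+c_2P,\qquad c_1=\tfrac12\sum_\sigma(d_{\sigma(1)}-d_{\sigma(2)})^2>0 .
\]
Since $PQ=0$, it follows that $\sum_\sigma\zeta_{D^\sigma}=\frac{c_1}4\nabla\sum_ih_{e_i}^2$. Average this field over the rotations that fix $e_1$, and write $h=h_{e_1}$. The compression $\hat P$ of $P$ to $e_1^\perp$ has $\tr\hat P=m-h$ and $\tr\hat P^2=m-2h+h^2$. The mean of $(x^\top\hat Px)^2$ over unit vectors $x\in e_1^\perp$ is $((\tr\hat P)^2+2\tr\hat P^2)/(n^2-1)$. Therefore $\g$ contains the gradient of
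\[
h^2+\frac{(m-h)^2+2(m-2h+h^2)}{n+1}.
\]
The coefficient of $h^2$ is positive and $\xi_{e_1}\in\g$, so $h\xi_{e_1}\in\g$. By rotation, $h_a\xi_a\in\g$ for every $a$. From~\eqref{eq:dh} we get $[\xi_a,h_a^j\xi_a]=2jh_a^j(1-h_a)\xi_a$. By induction, $\g$ contains $h_a^j\xi_a$ for all $j$, and the claim follows because $\g$ is closed.

\emph{Step 2: a multiplication rule.} Let $v\in\g$, and abbreviate $h=h_a$ and $\xi=\xi_a$. Put $v_q=[\xi,v]-q(vh)\xi$. Then
\[
\bigl[\e^{sh}\xi,[\e^{qh}\xi,v]\bigr]=\e^{(s+q)h}\bigl([\xi,v_q]+q(\xi h)v_q-s(v_qh)\xi\bigr)\in\g .
\]
The expression in parentheses is a polynomial in $(s,q)$ whose top-degree part is $q(s-q)(\xi h)(vh)\xi$. Setting $q=p-s$ and taking the coefficient of $s^2$ gives
\begin{equation}
\label{eq:mult}
\e^{ph_a}(\xi_ah_a)(vh_a)\,\xi_a\in\g\qquad\text{for all }p\in\R,\ v\in\g .
\end{equation}

\emph{Step 3: a module inside $\g$.} Choose unit vectors $a_1,\dots,a_N$ such that the matrices $a_ja_j^\top$ span $\Sym^n$. Start from $\e^{p_1h_{a_1}}\xi_{a_1}$ and apply~\eqref{eq:mult} with $a_2,\dots,a_N$ in turn. We obtain
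\[
\e^{\sum_jp_jh_{a_j}}\,f_0\,\xi_{a_N}\in\g,\qquad f_0=\prod_{j=2}^N(\xi_{a_j}h_{a_j})(\xi_{a_{j-1}}h_{a_j}).
\]
For unit vectors $a$ and $a'$, the function $a^\top Pa'$ is nonconstant, because the symmetric part of $a'a^\top$ is not scalar. By~\eqref{eq:dh}, each factor of $f_0$ is a nonzero analytic function on the connected manifold $\Gr$. Hence $f_0\not\equiv0$. Differentiating in the $p_j$ shows that $ff_0\xi_{a_N}\in\g$ for every polynomial $f$ in the entries of $P$. By density, this holds for every smooth $f$.

The set $\mathfrak m=\{v:fv\in\g\text{ for all smooth }f\}$ is thus a nonzero, $\SL_n$-invariant module over $C^\infty(\Gr)$. By transitivity, its values at each point form a nonzero subspace of the tangent space, invariant under the stabilizer of that point. The stabilizer contains a copy of $\SL_m\times\SL_{n-m}$, which acts irreducibly on $\R^{m\times(n-m)}$. So $\mathfrak m$ spans every tangent space, and a partition of unity gives $\mathfrak m=\Vect$.
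\end{proof}

\section{Proofs of the Results in Section~\ref{sec:main}}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:reduction}}
\begin{proof}
\emph{Step 1: coordinates.} Let $\bar Y=YX_0^\top$, $Y_\perp=Y-\bar YX_0$, $N=\bar Y-W$, $\tilde H=H-I_m$, and $\tilde M=M-I_m$. Near $\mathcal E$ we use the coordinates $F$ and $\nu=(\tilde H,\tilde M,N,Y_\perp)$. When $\alpha=0$ we drop $N$ and $Y_\perp$ from $\nu$, and when $\beta=0$ we also drop $\tilde M$. The dropped quantities are smooth functions of $(F,\nu,\delta B)$ that vanish for $\nu=0$ and $\delta=0$.

From~\eqref{eq:net}--\eqref{eq:V},
\[
(1+\alpha)\dot V=\tfrac\delta2(W+\bar Y)B-\tilde M\bar Y,\qquad W+\bar Y=2V+\kappa N,\qquad \bar Y=V+\frac{N}{1+\alpha}.
\]
Since $VQ=0$ and $\dot VQ=H\dot FQ$, we obtain the exact identity
\begin{equation}
\label{eq:exact}
(1+\alpha)\dot FQ=\delta FBQ+H^{-1}\Bigl(\frac{\kappa\delta}2NBQ-\frac1{1+\alpha}\tilde MNQ\Bigr).
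\end{equation}

\emph{Step 2: linearization.} We have $\dot F=O(\delta+|\nu|)$. Up to terms of second order in $(\nu,\delta)$,
\begin{equation}
\label{eq:lin}
\begin{aligned}
(1+\alpha)\dot{\tilde H}&=\delta FBF^\top-\tilde M, &
\alpha\dot N&=-(1+\alpha)N-\tilde MF+\tfrac{(1-\alpha)\delta}2FB,\\
\beta\dot{\tilde M}&=2\tilde H-\tilde M+\frac{NF^\top+FN^\top}{1+\alpha},\qquad &
\alpha\dot Y_\perp&=-Y_\perp .
\end{aligned}
\end{equation}
An equation with a zero time constant is read as an algebraic relation. Let $L(F)$ be the operator on $\nu$ defined by~\eqref{eq:lin} with $\delta=0$. The components $Y_\perp$, $NQ$, and the skew-symmetric part of $NF^\top$ decouple, and they decay or vanish. The remaining symmetric components have the characteristic polynomial
\[
\alpha\beta s^3+(\alpha+\beta+\alpha\beta)s^2+(\alpha+3)s+2 .
\]
For $\alpha,\beta>0$ it is Hurwitz, because $(\alpha+\beta+\alpha\beta)(\alpha+3)>2\alpha\beta$. In the other two cases it equals $\beta s^2+3s+2$ or $3s+2$. Thus $L(F)$ is always Hurwitz, with spectrum independent of $F$.

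\emph{Step 3: the invariant graphs.} We use the graph transform, and give the argument because uniformity in the schedule matters. With $\nu=\delta u$, the system becomes
\begin{equation}
\label{eq:standard}
\dot F=\delta p(t,F,u),\qquad \dot u=L(F)u+f(t,F)+\delta q(t,F,u),
\end{equation}
where $f$ is linear in $B$. The functions $p$, $q$, $f$ and their derivatives in $(F,u)$ are bounded on bounded sets, uniformly in $t$, $\delta$, and the schedule.

All derivatives of $F\mapsto\e^{tL(F)}$ decay as $t\to\infty$. Choose $t_0$ so that multiplication by $\e^{t_0L}$ has norm at most $1/4$ on $C^0$ and on $C^{r+1}$. For small $\nu$ and some constant $c$,
\[
|\nu(t+t_0)|\le\tfrac14|\nu(t)|+c\bigl(\delta+|\nu(t)|^2\bigr).
\]
On a fixed small neighborhood $\mathcal N=\{|\nu|<\nu_0\}$, this gives
\begin{equation}
\label{eq:absorb}
|\nu(t+t_0)|\le\tfrac12|\nu(t)|+c\delta .
\end{equation}
From any initial time, the time-$t_0$ map of~\eqref{eq:standard} has the form
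\begin{equation}
\label{eq:step}
(F,u)\mapsto\bigl(F,\ \e^{t_0L(F)}u+\bar f(F)\bigr)+O(\delta)
\end{equation}
in $C^{r+1}$ on bounded sets. Choose $K>2c$ such that always $\|\bar f\|_{C^{r+1}}\le K/2$. For small $\delta$, the map~\eqref{eq:step} sends a graph of $C^{r+1}$ norm at most $K$ to a graph of norm at most $\frac34K+O(\delta)\le K$. It also multiplies the vertical distance from any point with $|u|\le K$ to such a graph by at most $\frac14+O(\delta)\le\frac12$.

Push the zero graph forward from time $t-jt_0$ to time $t$. As $j\to\infty$, the resulting functions are bounded in $C^{r+1}$ and Cauchy in $C^0$. They therefore converge in $C^r$ to a function $\Psi(t,\cdot)$. By~\eqref{eq:absorb} and the distance estimate, the graph $u=\Psi(t,F)$ consists exactly of the states whose whole past lies in $\mathcal N$, and it attracts $\mathcal N$ exponentially. This characterization implies invariance, periodicity, and $\mathcal O_m$-invariance, proving item~1. Item~2 follows from~\eqref{eq:exact}, because $N$ and $\tilde M$ are $O(\delta)$ on the graphs and $P\dot PQ=F^\top\dot FQ$.

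\emph{Step 4: the first correction.} Let $u_0=-L^{-1}f$, and substitute $u=u_0+\delta u_1$. If $\|B'\|\le b$, then $\partial_tu_0=O(\delta)$, so $(F,u_1)$ again satisfies a system of the form~\eqref{eq:standard}, piecewise continuous in $t$. Step~3 gives a $C^r$-bounded graph for $u_1$. Its states have their whole past in $\mathcal N$, so it describes the same manifold. Hence $\Psi=u_0+O(\delta)$ in $C^r$.

The value $\delta u_0$ is the steady state of~\eqref{eq:lin}. Therefore
\[
\tilde M=\delta FBF^\top+O(\delta^2),\qquad N=\delta\Bigl(\frac\kappa2FB-\frac{FBP}{1+\alpha}\Bigr)+O(\delta^2).
\]
Substituting in~\eqref{eq:exact} yields
\[
(1+\alpha)\dot FQ=\delta FBQ+\delta^2\Bigl(\frac{\kappa^2}4FB^2Q-\frac\kappa{1+\alpha}FBPBQ\Bigr)+O(\delta^3),
\]
which is item~3.

\emph{Step 5: the feedforward gradient flow.} If $\alpha=\beta=0$, then
\[
\frac d{dt}WW^\top=-2WW^\top+2(WCW^\top)^{2/3}.
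\]
We have $c_-I_n\preceq C\preceq c_+I_n$ with $c_\pm=(1\pm b\delta/2)^2$. The power $2/3$ is operator monotone, so each eigenvalue $s$ of $WW^\top$ satisfies, almost everywhere,
\[
-2s+2(c_-s)^{2/3}\le\dot s\le-2s+2(c_+s)^{2/3}.
\]
Thus $s$ stays in a compact subset of $(0,\infty)$ and approaches $[c_-^2,c_+^2]$. This proves item~4.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entrain}}
\begin{proof}
We use Kato's moving frame $U'=(\Pi'\Pi-\Pi\Pi')U$, see~\cite{Kato}, with $U(0)$ orthogonal and $U(0)^\top\Pi(0)U(0)=\diag(I_m,0)$. Then
\[
U^\top BU=\begin{bmatrix}B_1&0\\0&B_2\end{bmatrix},\qquad
U^\top U'=\begin{bmatrix}0&G\\-G^\top&0\end{bmatrix},
\]
where $\lambda_{\min}(B_1)-\lambda_{\max}(B_2)\ge1$ and $\|G\|\le\varrho$. Write the learned subspace as the row space of $[I_m\ \ Z]\,U^\top$. By Lemma~\ref{lem:reduction}, on the convex set $\|Z\|\le1$,
\[
Z'=ZB_2-B_1Z+G+ZG^\top Z+O(\delta),
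\]
with the remainder bounded in $C^1$. The flow of the linear part contracts the spectral norm with rate $1$. Hence, almost everywhere,
\[
\|Z\|'\le\varrho(1+\|Z\|^2)-\|Z\|+O(\delta),\qquad
\|Z_1-Z_2\|'\le-\bigl(1-2\varrho-O(\delta)\bigr)\|Z_1-Z_2\| .
\]
The first bound is negative at $\|Z\|=1$, which proves item~1.

After one period, $U$ changes by a block diagonal orthogonal factor, which preserves $\|Z_1-Z_2\|$. The period map is therefore a contraction of the region into itself, and its fixed point gives $P^\star$. The smaller root of $\varrho(1+z^2)=z$ is $z_*=\tan(\frac12\arcsin2\varrho)<1$, so the first bound gives $\|Z\|\le z_*+O(\delta)$ along $P^\star$. This proves item~2.

For item~3, fix $z_1\in(z_*,1)$. We claim that there is a time $\tau_1$, independent of the schedule, at which the flow of $P'=\xi_B$ has brought a set of measure at least $1-\eta$ into $\|Z\|<z_1$. Otherwise, there are schedules and times $\tau_j\to\infty$ for which this fails. In the moving frames, the corresponding flow maps are projective. By the bounds above with $\delta=0$, a subsequence shrinks $\{\|Z\|\le1\}$ to one point with $\|Z\|\le z_*$. By Lemma~\ref{lem:proj}, a further subsequence converges to that point almost everywhere, a contradiction.

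A trajectory of the network that starts on $\mathcal E$ has $\nu=O(\delta)$ for all time, by~\eqref{eq:absorb}. By~\eqref{eq:exact}, it satisfies $P'=\xi_B+O(\delta)$. For small $\delta$, Gr\"onwall's inequality shows that with probability at least $1-\eta$ it lies in $\|Z\|<1$ at time $\tau_1$. It then stays there, by the first bound. It also solves the reduced equation up to an error that decays exponentially, so contraction gives $P-P^\star\to0$. Finally, on the invariant graphs the $\mathcal O_m$-invariant matrix $Y^\top Y$ is a continuous function of $(t,P)$ that is periodic in $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}
\begin{proof}
\emph{Step 1: from words to period maps.} A word $w$ defines a piecewise constant function $\Omega(\tau)$ on an interval $[0,\ell]$. Solve $R'=R\Omega$ with $R(0)=I_n$, and set $B=RDR^\top$. Then $\|\Pi'\|$ is the norm of the upper right block of $\Omega$, which is at most $\varrho$. If $R(w)=I_n$, repeating $w$ gives a rigid schedule.

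By Lemma~\ref{lem:reduction}, the subspace $R^\top PR$ evolves under the vector field $\xi_{D+\Omega}+\delta\chi_D+O(\delta^2)$. Let $g_\tau$ solve $g'=g(D+\Omega)$ with $g_0=I_n$, and define
\[
v(w)=\int_0^\ell g_\tau^*\chi_D\,d\tau .
\]
For concatenated words,
\begin{equation}
\label{eq:cocycle}
v(ww')=v(w)+g(w)^*v(w').
\end{equation}
By variation of constants, each occurrence of $w$ in a schedule acts on $R^\top PR$ by
\begin{equation}
\label{eq:wordmap}
\phi_{g(w)}\circ\exp\bigl(\delta v(w)\bigr)+O(\delta^2)\quad\text{in }C^r.
\end{equation}
The remainder is uniform over all schedules built from a fixed finite set of words.

Call $w$ \emph{null} if $\Ept(w)=(I_n,I_n)$. Let $\mathcal G_0$ be the semigroup generated by the maps $\phi_g$, with $g\in\SL_n$, and the maps $\exp(sv(w))$, with $s\ge0$ and $w$ null. Given a finite product of these generators, replace each $\phi_g$ by a word with endpoint $(g,I_n)$, using Lemma~\ref{lem:steer}. Replace each $\exp(sv(w))$ by $\lfloor s/\delta\rfloor$ copies of $w$. By~\eqref{eq:wordmap} and~\ref{F1}, the period map of the resulting schedule tends to the given product in $C^r$ as $\delta\to0$.

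It therefore suffices to prove that the $C^\infty$ closure $\mathcal G$ of $\mathcal G_0$ in $\Diff$ is all of $\Diff$. By~\ref{F1}, this follows once we show that
\[
\g=\{v\in\Vect:\exp(sv)\in\mathcal G\text{ for all }s\ge0\}
\]
equals $\Vect$.

\emph{Step 2: $\g$ is a Lie algebra.} The set $\g$ is closed, and it is a convex cone by~\ref{F1}. It is invariant under $\SL_n$, and it contains every $\xi_A$ and every $v(w)$ with $w$ null.

Let $v\in\g$, and let $\bar v=\int R^*v\,dR$ be its Haar average over $\SO_n$. If $n\ge3$, then $\bar v=0$, because $\SO_m\times\SO_{n-m}$ fixes no nonzero tangent vector. If $n=2$, then $\bar v$ is a multiple of $\xi_{J_1}$. In both cases $-\bar v\in\g$. For any neighborhood $\mathcal U$ of $I_n$ in $\SO_n$,
\[
-\int_{\mathcal U}R^*v\,dR=\int_{\SO_n\setminus\mathcal U}R^*v\,dR-\bar v\in\g .
\]
Dividing by the measure of $\mathcal U$ and shrinking $\mathcal U$ gives $-v\in\g$. Thus $\g$ is a vector space. For $v_1,v_2\in\g$, conjugation shows that the pull-back of $v_2$ by $\exp(sv_1)$ lies in $\g$. Differentiating at $s=0$ gives $[v_1,v_2]\in\g$.

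\emph{Step 3: isolating the correction.} Suppose that $\Ept(w)=\Ept(w')$. By Lemma~\ref{lem:steer}, there is a word $w''$ such that $ww''$ and $w'w''$ are null. By~\eqref{eq:cocycle},
\[
v(w)-v(w')=v(ww'')-v(w'w'')\in\g .
\]
Hence $c(\Ept(w))=v(w)\bmod\g$ defines a map $c$ from $\SL_n\times\SO_n$ to the Fr\'echet space $\Vect/\g$. It satisfies
\begin{equation}
\label{eq:c}
c(xy)=c(x)+x^*c(y),
\end{equation}
where $x$ acts through its first component.

We check that $c$ is smooth near the identity. By Lemma~\ref{lem:steer}, the group minus its identity is covered by the images of countably many smooth maps $(\tau_1,\dots,\tau_j)\mapsto\Ept(w)$, defined on open orthants. By Sard's theorem, one of them is a submersion at some point, so it has a smooth local right inverse. After appending a fixed word, we obtain words $w_x$ with $\Ept(w_x)=x$, whose durations depend smoothly on $x$ near the identity. Then $v(w_x)$ is a smooth representative of $c(x)$.

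Let $\dot c$ be the derivative of $c$ at the identity, a linear map on $\mathfrak{sl}_n\oplus\mathfrak{so}_n$. Words consisting of one pair show that
\[
\dot c(D+\Omega,\Omega)=\chi_D\bmod\g\quad\text{for every admissible }\Omega .
\]
The admissible matrices contain a neighborhood of zero. Hence $\dot c(D,0)=\chi_D\bmod\g$, and $\dot c(\Omega,\Omega)=0$ for all skew-symmetric $\Omega$. By~\eqref{eq:c}, the curve $s\mapsto c(\e^{s\Omega},\e^{s\Omega})$ has zero derivative everywhere, so $c(R,R)=0$ for all $R\in\SO_n$. Using~\eqref{eq:c} again, $c(xyx^{-1})=R^*c(y)$ for $x=(R,R)$. Differentiating in $y$ gives
\[
\dot c(RDR^\top,0)=\chi_{RDR^\top}\bmod\g .
\]
The left-hand side is linear in $RDR^\top$, and $\sum_\sigma D^\sigma=0$. Therefore $\sum_\sigma\chi_{D^\sigma}\in\g$.

Since $\alpha\ne1$, we have $\kappa\ne0$, and~\eqref{eq:chi} gives $\sum_\sigma\zeta_{D^\sigma}\in\g$. Lemma~\ref{lem:generate} now yields $\g=\Vect$.
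\end{proof}

\subsection{Proof of Corollary~\ref{cor:chaos}}
\begin{proof}
Hyperbolic attractors, including hyperbolic attracting periodic orbits, persist up to conjugacy under $C^1$-small perturbations~\cite[Section~18.2]{KH}. By Theorem~\ref{thm:universal}, it suffices to exhibit each behavior for one element of $\Diff$.

If $n=2$, then $\Gr$ is a circle $\R/\mathbb Z$, and we take $\theta\mapsto\theta+1/k-a\sin(2\pi kN\theta)$ with $a>0$ small. If $n\ge3$, then $\dim\Gr\ge2$. By the disc theorem~\cite[Chapter~8]{Hirsch}, every orientation-preserving embedding of a closed coordinate ball into its chart extends to an element of $\Diff$. For item~1, compose a planar rotation by $2\pi/k$ with the time-one map of a commuting flow that has $kN$ hyperbolic sinks on a circle around the origin. For item~2, take the square of Plykin's planar map~\cite[Section~17.2]{KH}. In both cases, multiply by a linear contraction in the remaining coordinates.
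\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}
\begin{proof}
Apply Theorem~\ref{thm:universal} with tolerance $\eta/2$ and a small $\delta$, taking $\alpha=0$ for item~2. Call the resulting input the reference input. By~\eqref{eq:step}, over each time $t_0$ the invariant graphs attract by a factor at most $1/2$, while tangent vectors change length by a factor $1+O(\delta)$. The invariant manifold of the evolution over one period is thus $r$-normally hyperbolic. By~\ref{F3}, it suffices to approximate this evolution in $C^r$, near the manifold, using inputs of the required kind. Local uniqueness makes the perturbed manifold $\mathcal O_m$-invariant.

The convex hull of the rotations of a non-scalar symmetric matrix contains every symmetric matrix that has the same trace and is close enough to a scalar matrix. This follows by permuting the eigenvalues and then conjugating. Finitely many rotations suffice for a smaller neighborhood. We now distinguish two cases.
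\begin{itemize}
\item If $\alpha>0$, the vector field~\eqref{eq:net} is affine in $X$. For small $\delta$, the reference input lies in the convex hull of finitely many matrices $RSR^\top X_0$.
\item If $\alpha=0<\beta$, the equations are $\dot W=M^{-1}WC-W$ and $\beta\dot M=M^{-1}WCW^\top M^{-1}-M$. They are affine in $C$ and invariant under a common scaling of $C$, $W$, and $M$. The reference covariance has constant trace and is within $O(\delta)$ of $I_n$. After scaling, it lies in the convex hull of finitely many matrices $RS^2R^\top$ in item~1, and of the matrices $x_kx_k^\top$ in item~2.
\end{itemize}

In each case, the reference vector field has the form $\sum_kp_k(t)f_k$, where the $p_k$ are continuous probability weights and the $f_k$ are the vector fields of finitely many allowed inputs. Divide the period into short intervals. In each interval, apply $f_k$ for a time equal to the integral of $p_k$ over it. As the intervals shrink, the evolution converges to the reference one, by Gr\"onwall's inequality. The variational equations up to order $r$ are also affine in the weights, so the convergence holds in $C^r$. This proves item~1.

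For item~2, fix such a switching input. Algorithm~\eqref{eq:online} with the sample $x_k$ is Euler's method for $f_k$. Replace each piece of duration $s$ by $\lfloor s/\gamma\rfloor$ presentations of the corresponding sample. As $\gamma\to0$, the map given by one pass converges in $C^r$ to the evolution under the switching input.
\end{proof}

\end{document}
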